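\documentclass[aps,prl,amsmath,amsfonts,amssymb,showpacs,10pt]{revtex4}

\begin{document}

\def\ve{\varepsilon}
\def\cG{{\cal G}}
\def\cC{{\cal C}}
\def\cS{{\cal S}}
\def\E{{\mathbb E}}
\def\F{{\mathbb F}_2}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{How Slow Can a Diluted $p$-Spin Model Be Without a Core?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{75.50.Lk (Spin glasses), 64.70.Pf (Glass transitions),
89.20.Ff (Computer science)}

\begin{abstract}
We study $N$ Ising spins with $p$-spin couplings $\pm1$ on bounded degree
hypergraphs whose 2-core is empty. On random graphs this condition
characterizes the liquid phase at zero temperature. We determine how slow it
allows the dynamics to be in the worst case. At any fixed positive
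temperature, every spin that is not fixed by the ground states has a Glauber
correlation time $\tau$ with $\ln\tau\le Ne^{-c\sqrt{\ln N}}$. We construct
3-spin models in which a finite fraction of the spins have
$\ln\tau\ge Ne^{-3\sqrt{\ln N}}$, at all temperatures below an absolute
constant. The largest possible energy barrier is of a different order: up to
constants, it lies between $N/(\ln N\ln\ln N)$ and $N/\ln N$. The Arrhenius
law therefore overestimates the worst case value of $\ln\tau$ by more than any
power of $\ln N$.
\end{abstract}

\maketitle

One would like to read the relaxation time of a glassy system off the geometry
of its interactions. The diluted $p$-spin model (XORSAT) comes close to
realizing this program. On a random hypergraph its zero temperature glass
transition coincides with a combinatorial event, the birth of a
2-core~\cite{Core}. Montanari and Semerjian~\cite{MS,MSlong} analyzed the
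dynamics on the liquid side, where there is no core, through the
rearrangements needed to reverse one spin. They found that the energy barrier
$b$ grows like the logarithm of the size of the rearrangement, and they
obtained the low temperature correlation time from the Arrhenius law
$\tau\sim e^{\beta b}$. On the glassy side, barriers are proportional to the
number $N$ of spins.

Their analysis rests on two properties of the hypergraph: it has no core, and
the relevant rearrangements are trees. The first property alone makes the
statics trivial, since the violated interactions are then independent and an
equilibrium configuration can be drawn in linear time. How much of the
dynamical picture does it imply? In particular, does the absence of a core
rule out extensive barriers, and do the barriers give the correct time scale
when the temperature is kept fixed?

In this paper we answer these questions in the worst case. The absence of a
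core does exclude extensive barriers, but only by a factor of about $\ln N$.
At fixed low temperature it reduces $\ln\tau$ below $N$ by the much larger
factor $e^{\Theta(\sqrt{\ln N})}$, and by no more than that.

The mechanisms can be described informally. A model without a core is a
circuit of XOR gates, and a defect is eliminated by pushing it towards the
outputs. Suppose that the input of a circuit cannot move unless the circuit
contains $\theta$ defects. Let a second copy take as its input a record of the
motion of the first. The first input can then move only if both copies are
excited {\em at the same time}, and the barrier doubles. The price of each
doubling is the wiring which transmits the record. At positive temperature a
sparse wiring can be bypassed, because most defects can be absorbed by
thermal ones without disturbing it. This raises the price, and it is the origin
of the scale $\sqrt{\ln N}$.

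Let us make this precise. We consider the Hamiltonian
\begin{equation}
H(\sigma)=\frac12\sum_{(i_1\dots i_p)\in\cG}
\bigl(1-J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}\bigr),
\qquad J_{i_1\dots i_p}=\pm1,
\end{equation}
where each of the $N$ spins belongs to at most $\Delta$ of the $M$
interactions. The model is {\em coreless} if all the interactions can be
deleted by repeatedly removing one that contains a spin of degree one.
Equivalently, the spins can be numbered in such a way that distinct
interactions have distinct last spins. We label each interaction by its last
spin and call $\cC\subseteq[N]$ the set of labels. The other spins are
{\em free}.

A coreless model has a configuration of zero energy, so a gauge transformation
sets all the couplings to $+1$. Write $\sigma_i=(-1)^{x_i}$ with
$x\in\F^N$, and let $|\cdot|$ be the Hamming weight. Then $H(x)=|s(x)|$, where
the {\em syndrome} is
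\begin{equation}
s(x)_v=x_v+\sum_{u\to v}x_u ,\qquad v\in\cC .
\end{equation}
Here the {\em wire} $u\to v$ indicates that the spin $u<v$ belongs to the
interaction $v$. We identify $s(x)$ with its support. A configuration is
determined by its free spins and its syndrome, both of which are arbitrary.
Under the Gibbs measure $\mu=e^{-\beta H}/Z$ the interactions are therefore
violated independently, with probability $1/(1+e^\beta)$.

A spin $i$ is {\em flippable} if $x_i=1$ in some ground state, that is, if it
admits a rearrangement. Free spins are flippable. A {\em path} is a sequence of
single spin flips, in which a spin may occur many times. The barrier $b_i$ of a
flippable spin is the minimum, over the paths from $0$ to a ground state with
$x_i=1$, of the largest energy met. We use heat bath dynamics with unit rate
per spin, started in equilibrium. The correlation function
$C_i(t)=\<\sigma_i(0)\sigma_i(t)\>$ is non-increasing and, as in~\cite{MS}, we
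let $\tau_i=\inf\{t:C_i(t)\le1/2\}$.

\stmt{Theorem 1}{(a) Fix $p$, $\Delta$ and $0<\beta<\infty$. For $N$ large
enough, every flippable spin of every coreless model satisfies
\[
\ln\tau_i\le N\exp\Bigl\{-\tfrac13\sqrt{(\ln N)/(p\,e^{\beta})}\Bigr\}.
\]
(b) There are absolute constants $\Delta_0,\beta_0,c>0$ and, for every large
$N$, a coreless model with $p=3$ and degrees at most $\Delta_0$, such that for
every $\beta\ge\beta_0$ at least $cN$ flippable spins satisfy
\[
\ln\tau_i\ge N\exp\bigl\{-3\sqrt{\ln N}\bigr\}.
\]}

\stmt{Theorem 2}{(a) Every flippable spin of a coreless model satisfies
$b_i\le C(\Delta)\,N/\ln N$.
(b) There are absolute constants $\Delta_0,c>0$ and, for every large $N$, a
coreless model with $p=3$ and degrees at most $\Delta_0$, in which at least
$cN$ flippable spins satisfy $b_i\ge cN/(\ln N\ln\ln N)$.}

A rearrangement has at most $N$ spins, so Theorem 2(b) shows that a barrier
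can be almost proportional to the size of the rearrangement. This lower bound
also holds under the convention of~\cite{MS} that each spin is flipped once.
For the same spins, Theorem 1(a) gives
$\ln\tau_i\le\beta b_i\,e^{-c(\beta)\sqrt{\ln N}}$ at any fixed temperature.

Exponentially large times at fixed temperature were proved for random regular
hypergraphs in~\cite{MSrig}, and for expanding codes with trivial
thermodynamics in~\cite{HGL}. In both cases there is a core. The best studied
relative of our models is the triangular plaquette model, which is coreless
with free boundaries, and where moving one defect costs a logarithmic
barrier~\cite{NM,BHM}. Ref.~\cite{BHM} also finds excited configurations with
polynomial barriers, but the resulting bound on the relaxation time requires a
temperature that vanishes as the size grows. We know of no earlier coreless
example in which $\ln\tau$ was shown to grow like a power of $N$ at fixed
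temperature. As for upper bounds, the Arrhenius law was made rigorous for
stabilizer Hamiltonians in~\cite{Temme}, and it is known to be far from tight
for some finite dimensional codes~\cite{SY,Baspin,Yin}. Theorem 1(a) assumes no
spatial structure. By Theorem 2(b), it cannot follow from a bound of Arrhenius
type.

Several of our tools come from the theory of computation. Theorem 2(a) is a
direct consequence of the pebbling theorem of Hopcroft, Paul and
Valiant~\cite{HPV}. The idea of placing two copies of a circuit in series is
due to Paul, Tarjan and Celoni~\cite{PTC}, who proved that theorem optimal.
Their lower bound does not transfer to barriers, because defects cancel modulo
two and pebbles do not. We also borrow the classification of wires by scale
from Valiant~\cite{Valiant}, a sampling argument from Karger, Klein and
Tarjan~\cite{KKT}, and cascades of expanders from coding theory~\cite{SS}.

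\medskip

Let us begin with the upper bounds. In the pebble game on a directed acyclic
graph, a pebble may be placed on a vertex when all its in-neighbors carry one,
and may be removed at any time. If there are $N$ vertices and the in-degrees
are at most $\Delta$, any vertex can be reached from the empty position with at
most $C(\Delta)N/\ln N$ pebbles in use at any moment~\cite{HPV}.

\medskip
\noindent{\bf Proof of Theorem 2(a).}
The ground states in which exactly one free spin equals $1$ span all the
others. One of them, associated with a free spin $j$, thus has $x_i=1$. Reverse
all the wires and take a pebbling that ends when $j$ is first reached. Read it
backwards, starting from $x=0$. When the placement on $j$ is undone, flip $j$.
When a placement on some $v\in\cC$ is undone, flip $v$ if the interaction $v$
is violated. Apart from satisfying $v$, these flips only affect pebbled
interactions. Hence every violated interaction carries a pebble at all times,
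and the path ends in a ground state. The only free spin flipped is $j$, so this
ground state has $x_i=1$.\done

At positive temperature we use the random cluster representation~\cite{ES}.
Give to a pair $(E,x)$, with $E\subseteq\cC$, the probability
\begin{equation}
\pi(E)\,{\bf 1}\{s(x)\subseteq E\},\qquad
\pi(E)=Z^{-1}e^{-\beta|E|}(1-e^{-\beta})^{M-|E|}.
\label{eq:joint}
\end{equation}
Since $\sum_{E\supseteq S}\pi(E)=e^{-\beta|S|}/Z$, the marginal of $x$ is $\mu$.
Given $E$, the configuration $x$ is uniform on the subspace
$\cS_E=\{x:s(x)\subseteq E\}$, of dimension $N-M+|E|$. It follows that the
interactions belong to $E$ independently, with probability
$\ve=2/(1+e^\beta)$. We think of them as erased. Barriers become much smaller
when erased interactions are not counted.

\stmt{Lemma 1}{Let $h=\lceil2p/\ve\rceil$ and
$r=\lfloor\sqrt{h^{-1}\log_2N}\rfloor$, assume $r\ge1$, and set
$b=\lceil8\Delta(r+1)N2^{-r}\rceil$. Let $i$ be flippable. With probability at
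least $3/4$ there is a path from $0$ to some $z\in\cS_E$ with $z_i=1$, along
which $|s(x)\setminus E|\le b$.}

\pf Put $R=2^r$, so that $R^{rh}\le N$. For $0\le k\le rh$, cut $[N]$ into
consecutive intervals of length $R^k$, the last one possibly shorter. We call
them $k$-cells. They are nested, and there are at most $2N/R^k$ of them. The
{\em scale} of a wire is the least $k$, if any, for which its ends share a
$k$-cell.

We construct random sets $\cC=V_0\supseteq V_1\supseteq\dots\supseteq V_r$
such that the event $v\in V_j$ depends only on $E\cap(v,N]$. Suppose that
$V=V_{j-1}$ has been defined. At most $p|V|$ wires have both ends in $V$. We can
therefore choose a {\em deterministic} integer $k=k_j$, with
$(r-j)h<k\le(r-j+1)h$, such that the expected number of these wires having
scale $k$ is at most $p\,\E|V|/h\le\ve\,\E|V|/2$. Note that $k_1>k_2>\dots>k_r$.

Let $v\in V$ lie in the $(k-1)$-cell $P$ and in the $k$-cell $P^+$. By
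triangularity there is a unique vector $\xi^v$ supported on $V\cap P$ with
$s(\xi^v)\cap V\cap P=\{v\}$. Its first nonzero coordinate is $v$. Let $g_v$ be
the restriction of $s(\xi^v)$ to $V\cap(P^+\setminus P)$. We decide that
\begin{equation}
v\in V_j\quad\Longleftrightarrow\quad
g_v\notin{\rm span}\{g_u:\ u\in E\cap V\cap P,\ u>v\}.
\label{eq:span}
\end{equation}
The vectors $g_u$ with $u\ge v$ depend only on $V\cap[v,N]$, which is
determined by $E\cap(v,N]$. The event $v\in V_j$ thus has the required
property, and in particular $\E|V_j\cap E|=\ve\,\E|V_j|$.

By (\ref{eq:span}), the vectors $g_v$ with $v\in V_j\cap E\cap P$ are linearly
independent. They are supported on the heads of the wires of scale $k$ that go
from $V\cap P$ to $V$. Their number is at most the number of such wires.
Summing over $P$ gives $\ve\,\E|V_j|\le\ve\,\E|V_{j-1}|/2$, whence
\begin{equation}
\E|V_r|\le N/R .
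\label{eq:Vr}
\end{equation}

Say that $v$ has class $j$ if $v\in V_{j-1}\setminus V_j$, and class $r+1$ if
$v\in V_r$. We attach a move $\eta^v$ to each $v\in\cC\setminus E$. In class
$r+1$ it is the flip of $v$. In class $j\le r$ we use (\ref{eq:span}) to write
$g_v=\sum_{u\in U}g_u$, with $U\subseteq E\cap V_{j-1}\cap P\cap(v,N]$, and we
set $\eta^v=\xi^v+\sum_{u\in U}\xi^u$. Then $|\eta^v|\le R^{k_j-1}$.

In every case $v$ is the first nonzero coordinate of both $\eta^v$ and
$s(\eta^v)$. The other elements of $s(\eta^v)\setminus E$ are the
{\em children} of $v$. By construction, if $v$ has class $j\le r$, its children
of class at least $j$ lie outside its $k_j$-cell.

Consider a chain $v_0<v_1<\cdots$ in which each term is a child of the
preceding one. We claim that two terms $v_l<v_{l'}$ of the same class $j\le r$
lie in different $k_j$-cells. Let $j'\le j$ be the smallest class among
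$v_l,\dots,v_{l'}$. It is attained at some $v_n$ with $l\le n<l'$. The child
$v_{n+1}$ has class at least $j'$, so it lies outside the $k_{j'}$-cell of
$v_n$. Since $k_{j'}\ge k_j$, the claim follows. A chain thus has at most
$2N/R^{k_j}$ terms of class $j$, and
\begin{equation}
\sum_l|\eta^{v_l}|\le\Sigma:=2rN/R+|V_r| .
\label{eq:chain}
\end{equation}

To {\em clear} $v$, flip the spins of $\eta^v$ one at a time and then clear the
children of $v$ in turn. This procedure terminates, and it only flips spins
$\ge v$. By induction, its net effect outside $E$ is to toggle the single
interaction $v$. Let $\kappa(v)$ be the largest number of interactions outside
$E$ that are toggled at an intermediate moment. Then
$\kappa(v)\le\Delta|\eta^v|+\max_w\kappa(w)$, the maximum being over the
children. By (\ref{eq:chain}), $\kappa(v)\le\Delta\Sigma$.

Finally let $v$ be free or erased. Starting from $0$, flip $v$ and clear the
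violated interactions outside $E$. We reach an element of $\cS_E$ whose first
nonzero coordinate is $v$, and $|s(x)\setminus E|\le\Delta(1+\Sigma)$ on the
way. These $N-M+|E|$ elements form a basis of $\cS_E$. Since $\cS_E$ contains
the ground states, one of them has $z_i=1$. By (\ref{eq:Vr}) we have
$\E\,\Delta(1+\Sigma)\le b/4$, and Markov's inequality concludes the proof.\done

\noindent{\bf Proof of Theorem 1(a).}
Call $E$ good if it admits a path as in Lemma 1, and fix a shortest one,
$0=z^0,\dots,z^n$. The pairs $(s(z^l)\setminus E,\,z^l_i)$ are distinct, since
the flips between two equal pairs could be deleted. Hence $n\le2(N+1)^b$. We
give all the paths this common length by repeating their last configuration.

Let $f(x)$ be the expectation of $\sigma_i(t)$ for the dynamics started at $x$,
so that $|f|\le1$ and $C_i(t)=\mu(\sigma_if)$. Translation by $z^n$ preserves
$\cS_E$ and reverses $\sigma_i$. Averaging with respect to (\ref{eq:joint}), we
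get
\begin{equation}
C_i(t)\le\frac14+\frac12\sum_{l=0}^{n-1}
\E\Bigl[{\bf 1}\{E\ {\rm good}\}\,\bigl|f(x+z^{l+1})-f(x+z^l)\bigr|\Bigr].
\label{eq:telescope}
\end{equation}
If $E$ is good and $x+z^l=y$, then $|s(y)\setminus E|\le b$. The probability of
this event is therefore at most
\[
\sum_{S\subseteq s(y),\ |S|\le b}\ \ \sum_{E\supseteq s(y)\setminus S}\pi(E)
\le(N+1)^be^{\beta b}\mu(y).
\]
Let $\nabla_kf$ be the change of $f$ when spin $k$ is flipped. Each expectation
in (\ref{eq:telescope}) is then at most
$(N+1)^be^{\beta b}\sum_k\mu(|\nabla_kf|)$.

By the spectral decomposition, the Dirichlet form of $f$ is at most
$\sup_{\lambda\ge0}\lambda e^{-2\lambda t}\le1/(4t)$. The flip rates are at
least $e^{-\beta\Delta}/2$, so $\sum_k\mu(|\nabla_kf|^2)\le e^{\beta\Delta}/t$.
The Cauchy--Schwarz inequality yields
\[
C_i(t)\le\frac14+(N+1)^{2b}e^{\beta b}\sqrt{Ne^{\beta\Delta}/t}\, .
\]
Thus $\ln\tau_i=O(b\ln N)=O(N2^{-r}\ln^2N)$. The theorem follows because
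$h\le3pe^\beta$ and $\sqrt{(\ln2)/3}>1/3$.\done

We now turn to the examples. It is convenient to describe them as
{\em circuits}: ordered lists of bits, each of which is either free or comes
with an equation $x_v=x_{u_1}+\dots+x_{u_k}$ in terms of $k\ge0$ earlier bits.
A configuration may violate some of the equations. In our circuits, both $k$ and
the number of equations containing a given bit will be bounded by absolute
constants.

A circuit gives a coreless 3-spin model of bounded degree. For each equation,
introduce two new free spins $\zeta,\zeta'$, new spins $q_0,\dots,q_{k+1}$, and
the interactions
\[
q_0=\zeta+\zeta',\qquad q_l=q_{l-1}+x_{u_l}\ \ (1\le l\le k),\qquad
q_{k+1}=q_k+\zeta,\qquad x_v=q_{k+1}+\zeta' .
\]
Their sum is the original equation. Each bit uses at most $C_0$ spins, for an
absolute constant $C_0$. The energy is at least the number of violated
equations. Under $\mu$, the equations are violated independently, each with
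probability at most $C_0e^{-\beta}$.

The basic component is a standard expander~\cite{SS}.

\stmt{Lemma 2}{There is $0<\alpha<1/100$ with the following property. For all
powers of two $n'\le n\le512n'$, there is a biregular bipartite multigraph with
$n$ left vertices of degree $128$ and $n'$ right vertices, in which any
$k\le\alpha n$ left vertices have at least $96k$ neighbors. Its adjacency
matrix modulo two, $Q:\F^n\to\F^{n'}$, satisfies
\begin{equation}
|Qy|\ge64|y|\qquad\mbox{whenever }|y|\le\alpha n .
\label{eq:Q}
\end{equation}}

\pf Match the half-edges at random, and expose those of a set of $k\le n/2$
left vertices. Each of them meets an already visited right vertex with
conditional probability at most $256k/n'\le2^{17}k/n$. The failure probability
is at most $\sum_{1\le k\le\alpha n}[(en/k)\,2^{128}(2^{17}k/n)^{32}]^k$, which is
less than one for small $\alpha$. If $128k$ edges reach $96k$ vertices or more,
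at least $64k$ of these receive exactly one edge. This gives (\ref{eq:Q}).\done

We write $Q$ for all these matrices, and we set $a=\alpha/6$. A {\em word} is a
list of bits. It is {\em faulty} in a configuration if more than a fraction
$a/2$ of its bits violate their equations. In the difference $x+x'$ of two
configurations, a word is {\em quiet} if at most a fraction $a$ of its bits
equal $1$, and {\em loud} otherwise. By linearity, if a word is faulty in
neither $x$ nor $x'$, then $x+x'$ violates at most a fraction $a$ of its
equations.

We shall work with finite sequences $x^0,x^1,\dots$ of configurations, whose
{\em steps} $x^t+x^{t+1}$ may involve many bits. The {\em range} of a word $y$
along a sequence is $\max_{t,t'}|y^t+y^{t'}|$.

\stmt{Lemma 3}{Let $y$ be a word of length $n$, and let $y'$ be a word of
length $n/2$ with equations $y'=Qy$. Suppose that $y'$ is never faulty, that its
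range is at most $an$, and that $y$ is quiet in every step. Then the range of
$y$ is at most $an$.}

\pf Fix $t'$ and argue by induction on $t\ge t'$. If
$|y^{t-1}+y^{t'}|\le an$, then $|y^t+y^{t'}|\le2an\le\alpha n$. By (\ref{eq:Q}),
$64|y^t+y^{t'}|\le an+an/2$.\done

This lemma lets us turn a slow word into a finite fraction of slow spins. Take
a circuit with at most $N/(4C_0)$ bits, having a free input word $u$ whose
length is a power of two larger than $1/a$. We {\em widen} it by adding words
$u_1,u_2,\dots$ of doubling lengths, with equations $u=Qu_1$, $u_1=Qu_2$, and so
on. We stop at the first word $u_*$ of the list $u,u_1,\dots$ that is longer
than $N/(8C_0)$, and leave it free. The 3-spin model has at most $N$ spins, and
we add isolated spins to reach exactly $N$. By Lemma 3, every path has the
following property.

\medskip
\noindent(W) If none of $u,u_1,\dots$ is ever faulty, and the range of $u$ is at
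most a fraction $2a$ of its length, then the range of $u_*$ is at most a
fraction $2a$ of its length.
\medskip

The zero temperature example displays the doubling argument in its simplest
form. Fix a large integer $K$. Let $n_0$ be the least power of two above
$C_1\ln K$, with $C_1$ a large absolute constant. For $0\le j\le K$ put
$n_j=2^jn_0$ and $\theta_j=2^{j-1}$. The circuit $A_j$ has a free input word $u$
and an output word $z$, both of length $n_j$. In $A_0$ the equations are $z=u$,
and we write $v=u$.

For $j\ge1$, the word $y_0=Qu$ of length $n_{j-1}$ is the input of a left copy
of $A_{j-1}$. The output $y_1$ of this copy is the input of a right copy, whose
output is $y_2$. Let $v$ be the vector $(u,y_0,y_1,y_2)$, padded with zeros to
length $4n_j$. The output of $A_j$ has equations $z=(Qv,v|_S)$, where both
halves have length $n_j/2$ and $S$ is a set of coordinates to be chosen. The
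degrees are bounded, and $A_j$ has at most $2(j+1)n_j$ bits.

\stmt{Lemma 4}{The sets $S$ can be chosen so that, for $0\le j\le K$:

(i) If a configuration of $A_j$ violates at most $\theta_j$ equations, and has
$|u|\le2\theta_j$ and $|z|\le\theta_j$, then $|v|\le\theta_j/32$.

(ii) If each configuration of a sequence violates at most $\theta_j/4$
equations, and each step changes at most $\theta_j$ bits of $u$ and at most
$\theta_j$ bits of $z$, then the range of $u$ is at most $\theta_j/2$.}

\pf Both statements are immediate for $j=0$, since $\theta_0<1$.

(i) Let $j\ge1$, the two copies being already fixed. The vector $v$ is
determined by $u$ and by the violated equations other than those of $z$. Under
the bounds on $|u|$ and on the violations, it takes at most
$(CKn_0)^{3\theta_j}$ values, with $C$ absolute. Suppose that
$|v|>4\alpha n_j$, and choose $S$ uniformly. The Chernoff bound for sampling
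without replacement~\cite{Hoeffding} gives $|v|_S|>\alpha n_j/4$, except with
probability at most $e^{-\alpha n_j/16}$. Recall that $n_j=2n_0\theta_j$. For
$C_1$ large, a union bound provides one $S$ such that $|v|_S|>2\theta_j$ for all
these values of $v$. Now the hypotheses imply $|Qv|+|v|_S|\le2\theta_j$. Hence
$|v|\le4\alpha n_j$, and (\ref{eq:Q}) gives $64|v|\le2\theta_j$.

(ii) Assume the statement for $A_j$, write $\theta=\theta_j$, and take a
sequence for $A_{j+1}$. The difference of any two of its configurations violates
at most $\theta$ equations. By (i), each step changes at most $\theta/16$ bits
of $(u,y_0,y_1,y_2)$. Call $t$ a {\em right time} if the right copy has at most
$\theta/4$ violations. Otherwise call it a {\em left time}; the left copy then
has at most $\theta/4$ violations.

Let $I$ be a maximal interval of right times, and let $\bar I$ be $I$ together
with the adjacent left times. By (ii) for the right copy, $y_1$ has range at most
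$\theta/2$ on $I$, and thus at most $\theta$ on $\bar I$. We claim that $y_0$ has
range at most $\theta/32$ on $\bar I$. Indeed, if
$|y_0^{t-1}+y_0^{t'}|\le\theta/32$, then $|y_0^t+y_0^{t'}|\le2\theta$. Statement
(i), applied to $x^t+x^{t'}$ in the left copy, restores the bound $\theta/32$.

The subsequence of left times therefore satisfies the hypotheses of (ii) in the
left copy, and $y_0$ has range at most $\theta/2$ along it. Over all times, the
range of $y_0$ is at most $\theta/2+2\theta/32\le\theta$. This also holds if there
is no left time. Finally, if $|u^{t-1}+u^{t'}|\le\theta$, then
$|u^t+u^{t'}|\le3\theta\le\alpha n_{j+1}$, and (\ref{eq:Q}) gives
$64|u^t+u^{t'}|\le2\theta$. By induction on $t$, the range of $u$ is at most
$\theta=\theta_{j+1}/2$.\done

\noindent{\bf Proof of Theorem 2(b).}
Take the largest $K$ with $2(K+1)n_K\le N/(4C_0)$, and widen $A_K$. Then
$\theta_K\ge cN/(\ln N\ln\ln N)$ for some $c>0$. Consider a path starting at $0$
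on which $H\le\theta_K/4$. Since $\theta_K\le an_K$, Lemma 4(ii) and (W) show
that at most a fraction $2a$ of the bits of $u_*$ equal $1$ at any time.

The ground states reached by such paths form a linear space, because paths can
be translated by ground states and concatenated. If $b_i\le\theta_K/4$, half of
the elements of this space have $x_i=1$. Averaging over the space, we see that
this holds for at most a fraction $4a$ of the spins of $u_*$.\done

Theorem 1(a) shows that these barriers do not set the time scale at fixed
temperature. What breaks down is the count in Lemma 4(i), as there are far too
many patterns of thermal defects. We shall replace it by continuity in time: a
sparse matrix detects any motion that starts small, however large its kernel.
The circuit that does the detecting must itself be watched. The saving comes
from the fact that a wide part of it cannot move unnoticed, and needs no
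further watching, until the barrier has grown to a size comparable with its
width.

Fix again a large integer $K$, and let $m=2^\ell\in[4K,8K)$. Certain disjoint
words of length $m$ will be designated as {\em blocks}. For a difference of two
configurations, $\|\cdot\|$ counts the loud blocks, and $\|\cdot\|^*$ counts the
{\em very loud} ones, which have more than $3am$ bits equal to $1$. A subscript
restricts the count to a set of blocks. We shall use, in place of the triangle
inequality,
\begin{equation}
\|y+y'+y''\|^*\le\|y\|+\|y'\|+\|y''\| .
\label{eq:triangle}
\end{equation}
Let $w_0\ge1/a$ be a fixed power of two, and set
\begin{equation}
w_j=2^jw_0,\qquad d_j=\bigl\lfloor2\sqrt{j+K}\bigr\rfloor,\qquad
\Theta_j=\tfrac12\,(2-1/K)^j .
\end{equation}
Note that $2^{j-2}\le\Theta_j\le2^{j-1}$ for $0\le j\le K$. The construction uses
three components.

To {\em duplicate} a block $y$ is to create two blocks with equations $y'=y$ and
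$y''=Qy$. Suppose that both are quiet in $x+x'$, and faulty in neither $x$ nor
$x'$. In the difference we then have $|y|\le2am$ and $|Qy|\le2am$, so $y$ is
quiet by (\ref{eq:Q}).

A {\em lock} on a block $y_0$ prevents it from drifting by small steps. It
contains words $y_k=Qy_{k-1}$ of length $m/2^k$, for $1\le k\le\ell$. To each
$y_k$ we apply $k$ times in succession the map $y\mapsto(y,Qy)$, creating each
time a new word of twice the length. The last of these words, $z_k$, has length
$m$. The new blocks are $z_1,\dots,z_\ell$. The lock is {\em broken} if any of
the words it creates is faulty.

\stmt{Lemma 5}{If a lock is never broken, and $y_0,z_1,\dots,z_\ell$ are quiet
in every step, then the range of $y_0$ is at most $am$.}

\pf Suppose that a word $(y,Qy)$ of length $2n$ is quiet in a step. In that
step $|y|+|Qy|\le4an\le\alpha n$, so $y$ is quiet by (\ref{eq:Q}). Hence every
$y_k$ is quiet in every step. The word $y_\ell$ is a single bit and is therefore
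constant. Now apply Lemma 3 to $y_{\ell-1},\dots,y_0$ in turn.\done

A {\em layer} of width $w_k$, $k\ge1$, has $w_k$ input blocks. Place them on the
left vertices of the graph of Lemma 2, with $w_k/4$ right vertices. A right
vertex whose edges lead to the blocks $y_1,\dots,y_{512}$ creates two output
blocks, $y_1+\dots+y_{512}$ and $Q(y_1,\dots,y_{512})$. The layer thus has
$w_{k-1}$ output blocks.

\stmt{Lemma 6}{Consider a layer of width $w_k$ and two configurations $x,x'$.
Let $\nu$ be the number of outputs that are very loud in $x+x'$, or faulty in $x$
or $x'$. If $\nu\le2^{k+2}$, and at most $2^{k+2}$ inputs are very loud, then at
most $\nu/4$ inputs are loud.}

\pf Take a right vertex with no output counted in $\nu$, and with at most one
edge to a very loud input. In the difference, both $\sum_ly_l$ and
$Q(y_1,\dots,y_{512})$ have weight at most $4am$. The first bound gives
$\sum_l|y_l|\le4am+2\cdot511\cdot3am\le512\alpha m$. The second one and
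(\ref{eq:Q}) then show that all the $y_l$ are quiet.

Let $X$ be a set of loud inputs containing the very loud ones, and as large as
possible subject to $|X|\le2^{k+2}$. Note that $2^{k+2}\le\alpha w_k$. Each
neighbor of $X$ has an output counted in $\nu$ or at least two edges to $X$.
Hence $96|X|\le\nu+64|X|$, and $|X|\le\nu/32<2^{k+2}$. By maximality, $X$ contains
all the loud inputs.\done

We now define, for $0\le j\le K$, a circuit $B_j$ with a free input $u$ made of
$w_j$ blocks. We also define an extension $G_j$ of $B_j$, with an output $o$ made
of $w_j$ blocks.

\begin{enumerate}
\item $B_0$ consists of $w_0$ free blocks, with a lock on each.
\item To obtain $G_j$, duplicate every block of $B_j$ that has not yet been
duplicated and is not an input of a layer of width at least $w_j$. Add free
blocks to the new ones until they number $w_{j+d_j}$. Apply $d_j$ successive
layers to them. We call these layers the {\em funnel} of $G_j$. The output of
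the last one is $o$.
\item To obtain $B_{j+1}$, apply one layer to a new input $u$ of $w_{j+1}$ blocks.
Its output is the input of a left copy $G^L$ of $G_j$. The output of $G^L$ is the
input of a right copy $G^R$. We call $B^L$ and $B^R$ the two copies of $B_j$;
they have no block in common.
\end{enumerate}

We must check that the duplicates fit in the funnel. For $G_0$ they number
$2w_0(\ell+1)\le w_{d_0}$. For $G_{j+1}$, the blocks to be duplicated are the
output of $G^R$ and the inputs of the layers of width exactly $w_j$. Such a layer
is either the first layer of one of the two copies of $B_j$, or it lies in the
funnel of a copy of $G_l$ with $l<j\le l+d_l$. There are $2^{j+1-l}$ copies of
$G_l$, and each funnel has at most one layer of this width.

Let $k$ be the largest integer in $[0,j]$ with $k\le d_{j-k}$. The number of
these layers is at most $2^{k+2}-2$, so there are fewer than
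$2^{k+3}w_j=w_{j+1+(k+2)}$ duplicates. From $k^2\le4(j-k+K)$ we get
$(k+2)^2\le4(j+1+K)$. Thus $k+2\le d_{j+1}$, as required.

Each block feeds at most one layer, one duplication and one lock, so the degrees
are bounded. Summing over the levels, the number of bits of $B_K$ is at most
\begin{equation}
C_2K^2\,2^{K+2\sqrt{2K}},
\label{eq:size}
\end{equation}
with $C_2$ absolute. The next lemma says that the output of $G_j$ detects any
moderate motion of the whole of $B_j$.

\stmt{Lemma 7}{Let $j<K$, and let $x,x'$ be configurations of $G_j$. Let
$\phi$ be the number of blocks that are faulty in $x$ or $x'$, and let
$\omega=\|x+x'\|^*_o$. If $\|x+x'\|^*+\phi\le2^{j+2}$, then
\begin{equation}
\|x+x'\|_{B_j}\le4K\bigl(4^{-d_j}\omega+\phi\bigr),
\label{eq:monitor}
\end{equation}
and the layers of the funnel have at most $(\omega+\phi)/3$ loud inputs
altogether.}

\pf Lemma 6 applies to every layer of width at least $w_j$. Number the layers of
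the funnel backwards from $o$. Let the $k$-th one have $e_k$ loud inputs and
$\phi_k$ faulty outputs, and put $e_0=\omega$. Then
$e_k\le(e_{k-1}+\phi_k)/4$. This proves the last assertion, and it gives
$e_{d_j}\le4^{-d_j}\omega+\phi/4$.

Form a forest on the blocks of $B_j$ and their duplicates, by making each
duplicated block the parent of its two duplicates. Its depth is at most
$j+1\le K$. Each leaf is an input of the first layer of the funnel, or of a layer
of $B_j$ of width at least $w_j$. Let $Y$ be the number of loud inputs of layers
of the second kind.

Call {\em witness} a loud leaf or a faulty block. The number $W$ of witnesses
satisfies $W\le Y+e_{d_j}+\phi$. A loud block that is not a leaf has a loud or
faulty child. Every loud block thus has a witness among its descendants, itself
included, and $\|x+x'\|_{B_j}\le(K+1)W$.

The outputs of the layers of $B_j$ are roots of distinct trees, so at most $W$ of
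them are loud. Summing Lemma 6 over the layers of the second kind gives
$Y\le(W+\phi)/4$. Therefore
$W\le\frac43e_{d_j}+\frac53\phi\le2(4^{-d_j}\omega+\phi)$, which proves
(\ref{eq:monitor}).\done

We can now repeat the doubling argument. For a configuration of $B_j$, let
$F(x)$ be the number of faulty blocks and $D(x)$ the number of broken locks. The
input blocks are free in $B_j$ and do not contribute to $F$. The {\em load} of a
sequence at time $t$ is
\begin{equation}
\lambda_t=K^3F(x^t)+D(x^t)+\|x^t+x^{t-1}\|+\|x^t+x^{t+1}\| ,
\label{eq:load}
\end{equation}
where missing steps at the two ends are omitted.

\stmt{Lemma 8}{Let $K$ be large and $0\le j\le K$. If a sequence of
configurations of $B_j$ has $\lambda_t\le\Theta_j$ for all $t$, then
$\|u^t+u^{t'}\|\le\Theta_j$ for all $t,t'$.}

\pf For $j=0$ all the terms of (\ref{eq:load}) vanish, and Lemma 5 applies.
Assume the statement for some $j<K$, write $\Theta=\Theta_j$, and take a sequence
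for $B_{j+1}$. Its loads are at most $2\Theta-\Theta/K$. For any two times, the
number $\phi$ of blocks that are faulty at either of them is at most
$4\Theta/K^3$.

The loads of the restrictions to $B^L$ and $B^R$ satisfy
$\lambda^L_t+\lambda^R_t\le\lambda_t$. Call $t$ a right time if
$\lambda^R_t\le\Theta$. Otherwise call it a left time; then
$\lambda^L_t\le\Theta-\Theta/K$. Let $I$ be a maximal interval of right times, and
let $\bar I$ be $I$ together with the adjacent left times. We claim that
\begin{equation}
\|x^t+x^{t'}\|_{B^L}\le\Theta/(2K)\qquad\mbox{for all }t,t'\in\bar I .
\label{eq:still}
\end{equation}

The output $o$ of $G^L$ is the input of $B^R$. By the induction hypothesis,
$\|o^t+o^{t'}\|\le\Theta$ on $I$. Each of the steps entering and leaving $I$ has
at most $\Theta$ loud blocks in $o$, because it is counted in the load of a right
time. By (\ref{eq:triangle}), $\|o^t+o^{t'}\|^*\le3\Theta$ on $\bar I$.

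Fix $t'\in\bar I$. We prove by induction on $t\ge t'$ both (\ref{eq:still}) and
the bound $\|x^t+x^{t'}\|_{G^L\setminus o}\le2\Theta$. They are trivial for
$t=t'$. Suppose that they hold at $t-1$. The next step has at most $2\Theta$ loud
blocks, so
\[
\|x^t+x^{t'}\|^*_{G^L}+\phi\le2\Theta+2\Theta+3\Theta+\phi\le8\Theta\le2^{j+2}.
\]
Lemma 7 thus applies, with $\omega\le3\Theta$. It bounds the number of loud blocks
of $B^L$ by $4K(3\cdot4^{-d_j}+4K^{-3})\Theta$. For $K$ large this is at most
$\Theta/(2K)$, since $d_j\ge2\sqrt K-1$. The inputs of the layers of the funnel
contribute at most $4\Theta/3$ more. This completes the induction on $t$.

Now keep only the left times, and restrict the configurations to $B^L$. Each step
of this subsequence is an original step, or is bounded by (\ref{eq:still}). Its
loads are at most $(\Theta-\Theta/K)+2\cdot\Theta/(2K)=\Theta$. By the induction
hypothesis, the input $u_L$ of $B^L$ satisfies $\|u_L^t+u_L^{t'}\|\le\Theta$ for any
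two left times. Together with (\ref{eq:triangle}) and (\ref{eq:still}), this gives
$\|u_L^t+u_L^{t'}\|^*\le3\Theta$ for all $t,t'$. If there is no left time,
(\ref{eq:still}) alone gives the same bound.

Finally consider the layer from $u$ to $u_L$. For any two times it has
$\nu\le4\Theta$. If $\|u^{t-1}+u^{t'}\|\le\Theta$, then
$\|u^t+u^{t'}\|^*\le3\Theta$, and Lemma 6 yields $\|u^t+u^{t'}\|\le\Theta$. By
induction on $t$ this bound always holds, and $\Theta\le\Theta_{j+1}$.\done

\noindent{\bf Proof of Theorem 1(b).}
Take the largest $K$ for which (\ref{eq:size}) is at most $N/(4C_0)$, and widen
$B_K$. For large $N$ we have $2^K\le N\le2^{2K}$. Since $2\sqrt{2\ln2}<3$, we also
have
\begin{equation}
2^K/K^3\ge Ne^{-3\sqrt{\ln N}} .
\label{eq:KN}
\end{equation}
Call a configuration {\em typical} if $F\le2^K/(8K^3)$ and $D\le2^K/8$ in $B_K$,
and none of the words $u,u_1,\dots$ is faulty.

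Under $\mu$, a word of length $n$ is faulty with probability at most $\delta^n$,
where $\delta=2(C_0e^{-\beta})^{a/2}$. These events are independent for disjoint
words. We choose $\beta_0$ so that $\delta\le1/2$ and
$2^{w_0}(4\delta)^{1/8}\le1/2$ for all $\beta\ge\beta_0$. A lock creates at most
$k+1$ words of length $2^k$, so it is broken with probability at most
$\sum_{n\ge1}n\delta^n\le4\delta$. There are $w_02^K$ locks and at most $2^{2K}$
blocks, and $\delta^m\le2^{-4K}$. Union bounds give
\[
\mu\bigl(D>2^K/8\bigr)\le2^{w_02^K}(4\delta)^{2^K/8}\le2^{-2^K},\qquad
\mu\bigl(F>2^K/(8K^3)\bigr)\le\bigl(2^{-2K}\bigr)^{2^K/(8K^3)} .
\]
The probability that one of $u,u_1,\dots$ is faulty is at most $2\cdot2^{-2^K}$. A
configuration is thus atypical with probability at most
$\rho=4\cdot2^{-2^K/(4K^2)}$.

Run the equilibrium dynamics up to time $t_*=\exp(2^K/K^3)$. Updates occur at
total rate $N$. The configuration after any given number of updates has law $\mu$,
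independently of the times at which they occur. The probability of meeting an
atypical configuration is therefore at most $(1+Nt_*)\rho$. This tends to zero,
uniformly in $\beta\ge\beta_0$.

Suppose that all the visited configurations are typical. A single flip makes no
block loud, because $am\ge1$. All the loads are then at most
$2^K/4\le\Theta_K$. By Lemma 8, the range of $u$ is at most a fraction
$a+1/w_0\le2a$ of its length. By (W), the same is true of $u_*$.

The average of $C_i(t_*)$ over the spins of $u_*$ is consequently at least
$1-4a-o(1)>3/4$. At least half of these spins have $C_i(t_*)>1/2$, and hence
$\tau_i\ge t_*$. They are free, and they number at least $N/(16C_0)$. The theorem
follows from (\ref{eq:KN}).\done

What do these results imply for the rearrangement picture of~\cite{MS}? Our
examples are designed by hand, have short loops and very large constants, and say
nothing against the predictions made there for random graphs. They identify the
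part of that picture which follows from leaf removal alone. At bounded degree, a
core is necessary for a flippable spin to have an extensive barrier, or a
correlation time exponential in $N$. It is not necessary for a time
$\exp(N^{1-o(1)})$. Logarithmic barriers require further information on the
rearrangements, such as their tree structure. Moreover, thermal defects change
the order of magnitude of the worst case $\ln\tau$, however small their density.

Two gaps remain. The bounds of Theorem 2 differ by a factor $\ln\ln N$, which
comes from the entropy of the defect positions in Lemma 4(i). The constant in
front of $\sqrt{\ln N}$ in Theorem 1 is only located between a multiple of
$e^{-\beta/2}$ and $3$. Its true dependence on temperature would describe the
crossover between the two theorems.

\end{document}
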